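# Sharp range of the SU(2) Page formula and average entanglement in typical non-Abelian sectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakraborty, Hackl and Kieburg computed, up to constant order, the average entanglement entropy of Haar-random states of $V$ spins $\frac12$ with $J_z=0$, subsystem fraction $0<f<\frac12$ and total spin $J$ proportional to $V$. We determine exactly how far in $J$ their formula extends. At fixed $f$, it holds uniformly on an interval $J_-\le J\le J_+$ containing $V/4$ if and only if $J_-/\sqrt V\to\infty$ and $V/2-J_+$ exceeds $(2\log\log V-\log\log\log V)/|\log 4f(1-f)|$ by a diverging amount. This follows from an expansion that is uniform in $1\le J\le V/2$. The excluded sectors $J=O(\sqrt V)$ contain almost all states. We solve such sectors for every closed connected subgroup of $\mathrm{SU}(q)$ and every choice of vector in the multiplet. Their constant term involves the mutual information of a Gaussian channel for $f<\frac12$, and the solution of a Dyson equation for equal halves. As consequences, the singlet sector is not the most entangled one, and every $J_z=0$ basis of total-spin eigenstates obeys a lower bound on its mean entanglement deficit, which is optimal for $f<\frac12$.

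## I. Introduction

Random pure states are the usual reference for the entanglement of highly excited many-body eigenstates. Without constraints, their average entanglement entropy is given by Page's formula [1]. A conserved $\mathrm U(1)$ charge changes the volume law and adds a universal constant [2,3], and the crossover near half filling is known in detail [4].

For $\mathrm{SU}(2)$ symmetry, the constant term is known in separate regimes. Patil, Hackl, Fagan and Rigol [5] solved the singlet sector (see also [6]) and treated other spins by approximations and numerics. Chakraborty, Hackl and Kieburg (CHK) [7] obtained the result for $J_z=0$, $f<\frac12$ and fixed spin density $0<2J/V<1$. Their method expands the moments of the reduced state in planar trees, of which a single one dominates. The related entropy of invariant observables was computed in [8,9]. Jindal and Hosur [10] found the logarithmic terms for general compact groups by replica and semiclassical arguments, including charges that grow as a fractional power of $V$.

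The sectors in which the constant is known fill a vanishing fraction of the Hilbert space. As observed in [5], almost all states have $J$ of order $\sqrt V$. This raises two questions: for which $J$ does the CHK formula remain true, and what replaces it in the typical sectors?

We answer the first question for $J_z=0$ and $0<f<\frac12$. The formula survives down to $J\gg\sqrt V$ and up to a distance of order $\log\log V$ from the maximal spin. Both limits are sharp, and we compute the corrections beyond them.

For the second question we allow any closed connected subgroup of $\mathrm{SU}(q)$, any multiplet with Casimir eigenvalue $O(V)$, any vector in it, and also equal halves. The vector enters only through a classical probability measure on the Lie algebra. The idea that large non-Abelian charges behave as commuting variables appears, for example, in [11]. Here it is made precise by writing each tree as a group integral, which localizes as in [12].

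Section II reviews the model and the standard tools we use. Section III treats small, intermediate and nearly maximal spin in turn. Section IV assembles the results and compares them with earlier work. Section V describes what remains open.

## II. Review of the model

### A. Hilbert space decomposition

Let $V$ be even, and split $V$ spins $\frac12$ into subsystems of sizes $V_A=fV\le V_B$. Put $b_N(x)=\binom{N}{N/2+x}$, which vanishes for $|x|>N/2$. Spin $J$ occurs among $N$ sites with multiplicity
$$
n^N_J=b_N(J)-b_N(J+1)=\omega_N(J)\,b_N(J),\qquad \omega_N(J)=\frac{2J+1}{N/2+J+1}. \tag{2.1}
$$
We write $n^A,n^B$ when $N=V_A,V_B$.

The sector $\mathcal H_{J,0}$ with $J_z=0$ has dimension $d=n^V_J$. It is the orthogonal sum of blocks $(J_A,J_B)$ with $|J_A-J_B|\le J\le J_A+J_B$. Each block is the tensor product of two multiplicity spaces, of dimensions $n^A_{J_A}$ and $n^B_{J_B}$, with one Clebsch–Gordan (CG) vector $\sum_m c_m|J_A,m\rangle|J_B,-m\rangle$.

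We write $\langle S_A\rangle$ for the Haar average of $S(\rho_A)=-\operatorname{Tr}\rho_A\log\rho_A$ over a sector, $\bar\rho$ for its normalized projector, and $\bar\rho_A=\operatorname{Tr}_B\bar\rho$. The scaling variables are
$$
j=\frac{2J}{V},\qquad s=\frac{2J}{\sqrt V},\qquad a=s\sqrt{\frac{f}{1-f}},\qquad k=\frac V2-J. \tag{2.2}
$$
By (2.1), the fraction of $J_z=0$ states with spin at least $J$ is, at fixed $s$,
$$
b_V(J)/b_V(0)\longrightarrow e^{-s^2/2}. \tag{2.3}
$$

### B. The formula at fixed spin density

For fixed $0<j<1$ and $0<f<\frac12$, Ref. [7] finds $\langle S_A\rangle=S_{\rm CHK}+o(1)$, where
$$
S_{\rm CHK}=fV\beta(j)+\frac{f+\log(1-f)}2+\frac{(1-f)(1-j)}{2j}\log\frac{1-j}{1+j}+\log\frac{2j}{1+j}+S_{\rm CG}, \tag{2.4}
$$
$$
\beta(j)=-\frac{1+j}2\log\frac{1+j}2-\frac{1-j}2\log\frac{1-j}2,\qquad S_{\rm CG}=\frac12\log\frac{\pi e f(1-f)V}{2}.
$$
At $j=1$ we define (2.4) by continuity. Our proofs do not assume this result.

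### C. Standard tools

**(a) Concavity.** The mean of $S_A$ over any orthonormal basis of a sector is at most $S(\bar\rho_A)$.

**(b) Truncation.** Suppose all reduced states are supported in one space of dimension $d_A$. Replace the sector by a subspace of relative dimension $1-\eta$. Then $\langle S_A\rangle$ and $S(\bar\rho_A)$ change by $o(1)$, provided $\sqrt\eta\,(1+\log d_A)\to0$.

Indeed, the normalized projection of a Haar vector is Haar distributed in the subspace, at mean trace distance at most $\sqrt\eta$. The normalized projectors are at trace distance $\eta$. Now use that trace distance $T$ changes the entropy by at most $T\log d_A+H_2(T)$ [13], where the binary entropy $H_2$ is concave.

**(c) Canonical typicality [14].** In a subspace of $\mathbb C^{d_A}\otimes\mathcal H_B$ of dimension $d_0$, one has $\langle\|\rho_A-\bar\rho_A\|_1\rangle\le d_A/\sqrt{d_0}$.

**(d) Direct sums [3].** In $\bigoplus_l\mathbb C^{n_l}\otimes\mathbb C^{n_l'}$, of total dimension $d_0$,
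$$
\langle S_A\rangle=\sum_l\frac{n_ln_l'}{d_0}\Big[\Psi(d_0+1)-\Psi(n_>+1)-\frac{n_<-1}{2n_>}\Big]. \tag{2.5}
$$
Here $\Psi$ is the digamma function, and $n_<,n_>$ are the smaller and larger of $n_l,n_l'$.

All limits are taken along sequences on which $f$ converges to a positive number. In terms of constant order we also denote that limit by $f$. The letters $c,C$ denote positive constants, except that $c$ also labels tree vertices in Section III.B.

## III. Analytical results for arbitrary total spin

### A. Case $J=O(\sqrt V)$: the limiting charge distribution

Let $G\subset\mathrm{SU}(q)$ be closed and connected, of dimension $D\ge1$, acting as $g^{\otimes V}$. Choose Hermitian generators with $\operatorname{Tr}T_\alpha T_{\alpha'}=q\,\delta_{\alpha\alpha'}$, and set
$$
\hat Z_\alpha=V^{-1/2}\sum_{i=1}^V T_\alpha^{(i)}.
$$
Fix an irreducible representation $\lambda$ of multiplicity $d\geq1$ and a unit vector $v$ in it, both depending on $V$. The sector is $v\otimes\mathbb C^d$.

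The Casimir operator $\sum_\alpha\hat Z_\alpha^2$ is a scalar on $\lambda$, and we assume that it tends to $s^2<\infty$. Its mean over the whole Hilbert space is $D$, so this is the typical scaling.

On $\lambda$, the operators $\hat Z_\alpha$ are bounded and their commutators are $O(V^{-1/2})$. Put $\phi(g)=\langle v|\lambda(g)|v\rangle$. Along a subsequence, $\langle v|e^{i\xi\cdot\hat Z}|v\rangle$ converges locally uniformly with all its derivatives. The limit is positive definite because the commutators tend to zero. By Bochner's theorem,
$$
\phi\big(e^{i\xi\cdot T/\sqrt V}\big)\longrightarrow\hat\mu(\xi)=\int e^{i\xi\cdot z}\mu(dz) \tag{3.1}
$$
for a probability measure $\mu$ on $\mathbb R^D$. Its moments are the limits of those of $\hat Z$, so it is supported on $|z|=s$.

For spin $\frac12$ we have $\hat Z=2\vec J/\sqrt V$. If $v=|J,0\rangle$, then $\mu$ is supported on $z_3=0$ and invariant under rotations about the third axis. It is therefore uniform on the equator. If $v=|J,J\rangle$, it is a point mass at the pole.

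Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. For independent $Z\sim\mu$ and $W\sim\gamma$, define
$$
X=\sqrt f\,Z+\sqrt{1-f}\,W,\qquad Y=\sqrt{1-f}\,Z-\sqrt f\,W. \tag{3.2}
$$
We also need the positive operator
$$
(K_fF)(x)=(1-f)^{-D/2}\int\mu(dz)\,e^{(s^2-|y|^2)/2}F(y),\qquad y=\frac{z-\sqrt f\,x}{\sqrt{1-f}}. \tag{3.3}
$$
Since $|X|^2+|Y|^2=s^2+|W|^2$, a change of variables gives
$$
\int F_1\,K_fF_2\,d\gamma=\mathbb E[F_1(X)F_2(Y)]. \tag{3.4}
$$
In particular, $r=K_f1$ is the density of $X$ with respect to $\gamma$. It is positive and bounded.

### B. Planar diagrams

Let $\chi(g)=q^{-1}\operatorname{Tr}g$. Schur orthogonality gives
$$
\bar\rho=\frac{q^{-V}}{\mathcal N}\int dg\,\overline{\phi(g)}\,g^{\otimes V},\qquad \mathcal N=\int dg\,\overline{\phi(g)}\,\chi(g)^V=\frac{d}{q^V\dim\lambda}. \tag{3.5}
$$
The scalar matrices in $G$ form a finite subgroup $\Gamma$. For a bi-invariant metric on $G$,
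$$
\chi(e^{i\xi\cdot T})=1-\tfrac12|\xi|^2+O(|\xi|^3),\qquad |\chi(g)|\le e^{-c\operatorname{dist}(g,\Gamma)^2}.
$$
The integrand of $\mathcal N$ is $\Gamma$-invariant. Substituting $g=e^{i\xi\cdot T/\sqrt V}$ near the identity, dominated convergence yields
$$
\mathcal N\sim c_G|\Gamma|V^{-D/2}\mathcal N_0,\qquad \mathcal N_0=\int\overline{\hat\mu(\xi)}\,e^{-|\xi|^2/2}d\xi=(2\pi)^{D/2}e^{-s^2/2}, \tag{3.6}
$$
where $c_G$ is the Haar density at the identity. In particular, $d\to\infty$.

Let $\nu_V$ be the mean eigenvalue distribution of $q^{V_A}\rho_A$, normalized to mass one. Its moments are $M_L=q^{(L-1)V_A}\langle\operatorname{Tr}\rho_A^L\rangle$, and
$$
\langle S_A\rangle=V_A\log q-\int x\log x\,d\nu_V. \tag{3.7}
$$

The $L$th Haar moment is a sum over permutations $\tau$ of $L$ copies. Associate a graph with each $\tau$. Its white vertices are the $n_\circ$ cycles of $\tau$. Its black vertices are the $n_\bullet$ cycles of $\tau\circ(1\,2\cdots L)$. Edge $i$ joins the two cycles containing $i$. Inserting (3.5) gives the exact identity
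$$
M_L=\frac{d^L}{d(d+1)\cdots(d+L-1)}\sum_\tau q^{-(V_B-V_A)(n_\bullet-1)-V_B(L+1-n_\bullet-n_\circ)}\,\mathfrak R_\tau, \tag{3.8}
$$
$$
\mathfrak R_\tau=\mathcal N^{-L}\int\prod_{i=1}^Ldg_i\,\overline{\phi(g_i)}\prod_{c\text{ black}}\chi(g_c)^{V_A}\prod_{c\text{ white}}\chi(g_c)^{V_B}.
$$
Here $g_c$ is the ordered product of the $g_i$ around $c$.

The graph is connected, so $n_\bullet+n_\circ\le L+1$. Since $|\mathfrak R_\tau|\le\mathcal N^{-L}=O(V^{DL/2})$, terms with strict inequality are exponentially small. The remaining permutations correspond, as usual, to the plane trees with $L$ edges and a black root.

In a tree, induction from the leaves gives $\operatorname{dist}(g_i,\Gamma)\le\sum_c\operatorname{dist}(g_c,\Gamma)$. The integrand is therefore bounded by $\exp[-c_LV\sum_i\operatorname{dist}(g_i,\Gamma)^2]$. It is also $\Gamma$-invariant in each $g_i$. The substitution used for (3.6) gives
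$$
\mathfrak R_\tau\to\mathcal N_0^{-L}\int\prod_i d\xi_i\,\overline{\hat\mu(\xi_i)}\prod_c e^{-f_c|\xi_c|^2/2},\qquad \xi_c=\sum_{i\in c}\xi_i, \tag{3.9}
$$
with $f_c=f$ at black vertices and $f_c=1-f$ at white ones.

Write each vertex factor as $\int e^{i\sqrt{f_c}\,\xi_c\cdot x}\gamma(dx)$ and integrate the edges from the leaves upward. The identity needed at each step is
$$
\frac1{\mathcal N_0}\int d\xi\,\overline{\hat\mu(\xi)}\,e^{i\sqrt f\,\xi\cdot x}\int\gamma(dy)\,F(y)\,e^{i\sqrt{1-f}\,\xi\cdot y}=(K_fF)(x).
$$
For a plane wave $F$ this is a Gaussian integral. By Fubini's theorem it extends to Fourier transforms of finite measures, a class preserved by $K_f$ and by products. Hence
$$
\mathfrak R_\tau\to\int F_{\rm root}\,d\gamma,\qquad F_c=\prod_{c'\text{ child of }c}K_{f_c}F_{c'}, \tag{3.10}
$$
where $F_c=1$ at a leaf.

Every such limit lies in $(0,C^L]$, and there are at most $4^L$ trees. In both cases below, all moments of $\nu_V$ therefore converge to those of a compactly supported measure $\nu$. Thus $\nu_V\to\nu$ weakly. The integral in (3.7) converges too, because the second moments are bounded.

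### C. Unequal subsystems

If $V_B-V_A\to\infty$, only the star $\tau=\mathrm{id}$ survives in (3.8). Then $M_L\to\int r^Ld\gamma$, and the integral in (3.7) tends to $\int r\log r\,d\gamma$.

The differential entropy of $X$ is $I(Z;X)+\frac D2\log[2\pi e(1-f)]$, where $I$ denotes mutual information. Also $\mathbb E|X|^2=fs^2+(1-f)D$. We obtain $\langle S_A\rangle=S_\mu+o(1)$, with
$$
S_\mu=V_A\log q-\int r\log r\,d\gamma=V_A\log q-\frac{fs^2}2+\frac D2\big[f+\log(1-f)\big]+I(Z;X). \tag{3.11}
$$
The star term equals $q^{(L-1)V_A}\operatorname{Tr}\bar\rho_A^L$ exactly. Therefore, without any assumption on $V_B-V_A$,
$$
S(\bar\rho_A)=S_\mu+o(1). \tag{3.12}
$$

For the equator, averaging the Gaussian density over the circle produces the Bessel function $I_0$. This gives $I(Z;X)=\mathcal I(a)$, where
$$
\mathcal I(a)=a^2-\int_0^\infty R\,e^{-(R^2+a^2)/2}I_0(aR)\log I_0(aR)\,dR. \tag{3.13}
$$
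The integral is $\mathbb E\log I_0(aR)$, with $R$ the length of a planar standard Gaussian shifted by a vector of length $a$. This is the polyphase channel studied by Wyner [15].

We need its two limits. From $\log I_0(y)=y^2/4+O(y^4)$,
$$
\mathcal I(a)=\tfrac12a^2+O(a^4)\qquad(a\to0). \tag{3.14}
$$
For large arguments, $\log I_0(y)=y-\frac12\log 2\pi y+o(1)$ and $\mathbb ER=a+\frac1{2a}+o(a^{-1})$. Hence
$$
\Phi(a):=\mathcal I(a)-\frac12\log\frac{2\pi a^2}{e}\longrightarrow0\qquad(a\to\infty). \tag{3.15}
$$

### D. Equal halves

If $V_A=V_B$, every plane tree contributes a positive amount at the same order. We sum the trees by the method familiar from matrices with a variance profile [16,17].

Put $K=K_{1/2}$ and let $C\geq\sup r$. For $t>0$ consider the Dyson equation
$$
u_t=\frac1{1+t^{-1}Ku_t}. \tag{3.16}
$$
On continuous functions with $(1+C/t)^{-1}\le u\le1$, the right side contracts the metric $\|\log u-\log u'\|_\infty$ by the factor $C/(t+C)$. So there is a unique continuous solution with values in $(0,1]$.

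A plane tree is a root with an ordered list of subtrees. Thus $\sum_{\rm trees}(-1/t)^LF_{\rm root}$ solves (3.16) for large $t$, and
$$
\int u_t\,d\gamma=\int\frac{t}{t+x}\,d\nu(x). \tag{3.17}
$$

To extend this to all $t>0$, set $t=w^2$ and iterate $\tilde u\mapsto(w+K\tilde u)^{-1}$ from $\tilde u=1/w$. For $\operatorname{Re}w>0$ the iterates are analytic, have positive real part, and are bounded by $1/\operatorname{Re}w$. For real $w$ they converge to $u_t/w$. By Vitali's theorem $u_t(x)$ is analytic in $t$, with local bounds uniform in $x$. Hence (3.17) holds for all $t>0$.

Since $-x\log x=\int_0^\infty\big(\frac x{t+x}-\frac x{t+1}\big)dt$ and $\nu$ has mean one,
$$
\langle S_A\rangle=\frac V2\log q+\int_0^\infty\Big(\frac t{1+t}-\int u_t\,d\gamma\Big)dt+o(1). \tag{3.18}
$$

We next derive an explicit lower bound on this constant. Put $\ell(u)=u-1-\log u$ and
$$
\mathcal G_t(u)=\frac1t\int uKu\,d\gamma+2\int\ell(u)\,d\gamma=\mathbb E\Big[\frac{u(X)u(Y)}t+\frac{\ell(u(X))}{r(X)}+\frac{\ell(u(Y))}{r(Y)}\Big].
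$$
Equation (3.16) says that $u_t$ is a stationary point, so $\frac d{dt}\mathcal G_t(u_t)=-t^{-1}\int(1-u_t)\,d\gamma$. Integrating from $t=\infty$ with (3.17) gives $\mathcal G_t(u_t)=\int\log(1+x/t)\,d\nu$. The constant in (3.18) thus equals
$$
\int_0^\infty\big[\mathcal G_t(u_t)-\log(1+1/t)\big]dt.
$$

Minimizing inside the expectation gives $\mathcal G_t(u_t)\ge\mathbb E\,\mathcal M_t(r(X),r(Y))$, where
$$
\mathcal M_t(r,r')=\min_{u,u'>0}\Big[\frac{uu'}t+\frac{\ell(u)}r+\frac{\ell(u')}{r'}\Big].
$$
The bracket is convex in $(\log u,\log u')$. At its minimum, $\zeta:=uu'/t=(1-u)/r=(1-u')/r'$. Hence
$$
t=\zeta^{-1}-r-r'+rr'\zeta,\qquad 0<\zeta<1/r_>,\qquad \partial_t\mathcal M_t=-\zeta/t,
$$
with $r_>,r_<$ the larger and smaller of $r,r'$. Integrating by parts and changing variables to $\zeta$,
$$
\int_0^\infty\big[\mathcal M_t-\log(1+1/t)\big]dt=\lim_{T\to\infty}\Big[\int_0^T\zeta\,dt-\log T\Big]=-\log r_>-\frac{r_<}{2r_>}.
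$$
We may exchange this integral with the expectation because $\mathcal M_t(r,r')\ge\mathcal M_t(C,C)$. With $\Theta=|\log r(X)-\log r(Y)|$, the result is
$$
\langle S_A\rangle\ge S_\mu-\tfrac12\,\mathbb E\big[\Theta+e^{-\Theta}\big]+o(1). \tag{3.19}
$$

If $\mu$ is a point mass, then (3.16) at $X$ and at $Y$ is exactly the condition for the minimum. So (3.19) is an equality. Moreover $\Theta=|Z\cdot W|$, and
$$
\langle S_A\rangle=S_\mu-\Pi(s)+o(1),\qquad \Pi(s)=\frac s{\sqrt{2\pi}}+\frac12e^{s^2/2}\operatorname{erfc}\frac s{\sqrt2}. \tag{3.20}
$$

For the equator, $r(x)\propto e^{-|x|^2/2}I_0(\sqrt2\,s|x_\perp|)$ with $x_\perp=(x_1,x_2)$. Since $0\le I_0'(y)/I_0(y)\le y/2$, the derivative of $\log r$ with respect to $|x_\perp|^2$ lies in $[-\frac12,\frac{s^2-1}2]$. Also $X_3=-Y_3$ and $|X|^2-|Y|^2=2Z\cdot W$. For $s^2\le2$ this gives $\Theta\le|Z\cdot W|$, and so
$$
\langle S_A\rangle\ge S_\mu-\Pi(s)+o(1). \tag{3.21}
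$$

### E. Intermediate spin: reduction to the mean state

We return to $\mathcal H_{J,0}$, with $f$ tending to a limit below $\frac12$. In Sections III.E–G we assume
$$
s\to\infty,\qquad k\ge\log^2V. \tag{3.22}
$$

In the state $\bar\rho$, the subsystem spin takes the value $J_A=x$ with probability
$$
p(x)=\frac{n^A_x\,\tilde n^B_x}{d},\qquad \tilde n^B_x=\sum_{J_B=|J-x|}^{J+x}n^B_{J_B}=b_{V_B}(J-x)\,[1-\varepsilon(x)],
$$
where $\varepsilon(x)=b_{V_B}(J+x+1)/b_{V_B}(J-x)\in[0,1)$. We compare $p$ with the hypergeometric law $h(x)=b_{V_A}(x)b_{V_B}(J-x)/b_V(J)$:
$$
\frac{p(x)}{h(x)}=\mathbf 1_{x\ge0}\,\frac{\omega_{V_A}(x)}{\omega_V(J)}\,[1-\varepsilon(x)]\le V+1. \tag{3.23}
$$
Under $h$, the number $V_A/2-x$ counts how many of $k$ randomly chosen sites lie in $A$. So $\delta=x-fJ$ has mean zero, and
$$
\sigma^2=\mathbb E_h\delta^2=f(1-f)\frac{k(V-k)}{V-1}\asymp k,\qquad \mathbb P_h(|\delta|\ge y)\le2e^{-2y^2/k}. \tag{3.24}
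$$
The tail bound is Hoeffding's inequality [18].

With $\theta=\log\frac{1+j}{1-j}$, the binomial law of bias $(1+j)/2$ on $N$ sites is
$$
B_N(x)=b_N(x)\,e^{-N\beta(j)+\theta(x-Nj/2)}. \tag{3.25}
$$

Keep only the blocks with $|\delta|\le\epsilon k$, where $\epsilon=(1-2f)/4$. By (3.23) and (3.24), the discarded fraction is at most $2(V+1)e^{-2\epsilon^2k}$.

We have $V\beta(j)\ge k\log(V/k)\ge k\max(\theta,\log2)$. By (3.25), the retained blocks are therefore supported in $A$ on a space of dimension $d_A\le(V+1)e^{(f+\epsilon)V\beta(j)}$. Since $d\ge(V+1)^{-2}e^{V\beta(j)}$,
$$
d_A/\sqrt d\le(V+1)^2\,2^{-\epsilon k}.
$$
Both errors decay faster than any power of $V$. Tools (b) and (c), together with [13], give
$$
\langle S_A\rangle=S(\bar\rho_A)+o(1).
$$

The state $\bar\rho_A$ is a multiple of the identity on each sector $(J_A,m)$. Following [7], we split its entropy in two:
$$
S(\bar\rho_A)=T_{\rm S}+T_{\rm CG},\qquad T_{\rm S}=\mathbb E_p\log\frac d{\tilde n^B_x},\qquad T_{\rm CG}=H(m\,|\,J_A). \tag{3.26}
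$$
Here $H$ is the Shannon entropy. Unlike in [7], the term $\frac12\log V$ is kept in $T_{\rm CG}$.

### F. Calculation of $T_{\rm S}$

Note that $\sigma\le\sqrt V=o(J)$. For bounded $\delta/\sigma$, the ratio of the $\omega$'s in (3.23) tends to one. Moreover $\varepsilon(x)\le e^{-cJ^2/V}\to0$, because $b_N(y+1)/b_N(y)\le e^{-2y/N}$ for $y\ge0$.

For all $x\geq0$, the ratio of the $\omega$'s is at most $C(1+|\delta|/\sigma)$. By (3.24), all moments of $\delta/\sigma$ are bounded. Hence $p/h\to1$ in $L^2(h)$, and
$$
\mathbb E_p\delta^2=\sigma^2(1+o(1)),\qquad \mathbb E_p\log(1-\varepsilon)\to0. \tag{3.27}
$$
The second limit uses that $(1-\varepsilon)\log(1-\varepsilon)$ is bounded.

The mean of $\delta$ follows from an exact identity. Since $\bar\rho$ is permutation invariant, all pairs of spins have the same correlation $\langle\vec J^{(1)}\cdot\vec J^{(2)}\rangle$. Therefore
$$
\frac{\mathbb E_p[x(x+1)]-\frac34V_A}{V_A(V_A-1)}=\frac{J(J+1)-\frac34V}{V(V-1)}. \tag{3.28}
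$$
Substituting $x=fJ+\delta$ turns this into
$$
(2fJ+1)\,\mathbb E_p\delta+\mathbb E_p\delta^2=\frac{3+j}{1+j}\,\sigma^2.
$$
With (3.27) we find
$$
\mathbb E_p\delta=\frac{(1-f)(1-j)}{2j}\,(1+o(1)). \tag{3.29}
$$

Next, (3.25) gives
$$
\log\frac{b_V(J)}{b_{V_B}(J-x)}=fV\beta(j)-\theta\delta+Q(x),\qquad Q(x)=\log\frac{B_V(J)}{B_{V_B}(J-x)}.
$$
Both binomial laws have variance of order $k\to\infty$. The de Moivre–Laplace theorem gives, for bounded $\delta/\sigma$,
$$
Q=\frac12\log(1-f)+\frac{f\delta^2}{2\sigma^2}+o(1).
$$
We have $Q\ge-C$, since $\max B_{V_B}\le C/\sqrt k$. We also have $\mathbb E_he^Q\le1$, since $he^Q=B_{V_A}$ on the support of $h$. All moments of $Q$ under $h$ are thus bounded, and $\mathbb E_pQ\to\frac12[f+\log(1-f)]$.

Finally, $\log\omega_V(J)=\log\frac{2j}{1+j}+o(1)$, and $\theta(1-j)/j$ is bounded on $0<j<1$. Adding the terms gives
$$
T_{\rm S}=S_{\rm CHK}-S_{\rm CG}+o(1). \tag{3.30}
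$$

### G. Calculation of $T_{\rm CG}$

By permutation invariance, the diagonal of $\bar\rho$ is uniform on configurations with $J_z=0$. For every $J$, the magnetization of $A$ therefore has the law
$$
P(m)=\frac{b_{V_A}(m)\,b_{V_B}(m)}{b_V(0)},\qquad \operatorname{Var}m=\frac{V_AV_B}{4(V-1)}. \tag{3.31}
$$
This gives the upper bound
$$
T_{\rm CG}\le H(m)\le\tfrac12\log\big[2\pi e(\operatorname{Var}m+\tfrac1{12})\big]=S_{\rm CG}+o(1).
$$

For the lower bound we trace out one spin at a time. This is a time-reversed form of the quantum Bernoulli walk [19]. It defines a Markov chain $(J_N,m_N)$, $N=V,V-1,\dots,V_A$, which starts at $(J,0)$ and ends at $(J_A,m)$.

The spin moves to $J_{N-1}=J_N\pm\frac12$ with probability $n^{N-1}_{J_{N-1}}/n^N_{J_N}$, regardless of $m_N$. Given this move, the spin-$\frac12$ CG coefficients give
$$
\mathbb P\big(m_{N-1}=m_N\pm\tfrac12\big)=\begin{cases}\dfrac{J_N\mp m_N}{2J_N},&J_{N-1}=J_N-\frac12,\\[3mm]\dfrac{J_N\pm m_N+1}{2J_N+2},&J_{N-1}=J_N+\frac12.\end{cases} \tag{3.32}
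$$
Let $g_{\mathbf J}(m)$ be the law of $m$ given the whole path $\mathbf J=(J_N)$. Then $T_{\rm CG}\ge H(m\,|\,\mathbf J)$.

**Unimodality.** Under either rule in (3.32), the new probability at an allowed value $m'$ is a constant times a convex combination of the old probabilities at $m'\pm\frac12$. The constant does not depend on $m'$. By induction, $g_{\mathbf J}$ is even and nonincreasing in $|m|$. All these laws peak at the same point, so
$$
\mathbb E\max_m g_{\mathbf J}(m)=\max_mP(m)\le C/\sqrt V. \tag{3.33}
$$

**Typical paths.** By (3.28), applied to one step,
$$
U_N=\frac{J_N(J_N+1)-\frac34N}{N(N-1)}
$$
is a martingale as $N$ decreases. Since $\mathbb E_p\delta^2=O(V)=o(J^2)$, we have $\mathbb E|U_{V_A}/U_V-1|\to0$. Doob's maximal inequality shows that, with probability tending to one,
$$
J_N=\frac NVJ\,(1+o(1))\quad\text{uniformly in }N. \tag{3.34}
$$

**Gaussian limit.** Fix any sequence of paths satisfying (3.34). By (3.32), $\mathbb E[m_{N-1}|m_N]=\alpha_Nm_N$, where $\alpha_N$ equals $1-\frac1{2J_N}$ or $1+\frac1{2J_N+2}$. In both cases $\alpha_N=(J_{N-1}/J_N)(1+O(J^{-2}))$. Since $V/J^2\to0$,
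$$
A_N:=\prod_{V_A<i\le N}\alpha_i=\frac{V_A}N\,(1+o(1)).
$$
The martingale $A_Nm_N$ runs from $0$ to $m$. Its increments are bounded, so $\mathbb Em_N^2=O(V)$. Their conditional variances are $A_{N-1}^2\big[\frac14-(\alpha_N-1)^2m_N^2\big]$. The sum of these, divided by $V$, converges in $L^1$ to
$$
\frac14\int_f^1\frac{f^2}{y^2}\,dy=\frac{f(1-f)}4.
$$
By the martingale central limit theorem [20, Corollary 3.1], $m/\sqrt V$ converges to the centered Gaussian of this variance. Let $\varphi$ be its density.

**Entropy.** By unimodality, each value of $g_{\mathbf J}$ away from the origin lies between its averages over the two adjacent windows. Hence $\sqrt V g_{\mathbf J}(m)-\varphi(m/\sqrt V)\to0$, locally uniformly in $m/\sqrt V\ne0$.

It follows that $\Lambda=\sqrt Vg_{\mathbf J}(m)$, with both $\mathbf J$ and $m$ random, converges in law to $\varphi(\Xi)$, where $\Xi$ has density $\varphi$. By (3.33), $\mathbb E\Lambda\le C$, so $(\log\Lambda)_+$ is uniformly integrable. Fatou's lemma gives
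$$
H(m\,|\,\mathbf J)=\tfrac12\log V-\mathbb E\log\Lambda\ge\tfrac12\log V-\int\varphi\log\varphi-o(1)=S_{\rm CG}-o(1).
$$
Thus $T_{\rm CG}=S_{\rm CG}+o(1)$. Together with (3.30), this proves
$$
\langle S_A\rangle=S_{\rm CHK}+o(1)\qquad\text{under (3.22).} \tag{3.35}
$$

### H. Nearly maximal spin

Now let $k\le\log^2V$, again with the limit of $f$ below $\frac12$. For $l\le k$ and $N\asymp V$, Eq. (2.1) gives
$$
n^N_{N/2-l}=\frac{N^l}{l!}\big(1+O(k^2/V)\big). \tag{3.36}
$$
Consider the blocks $J_A=V_A/2-l$, $J_B=V_B/2-(k-l)$, for which $J_A+J_B=J$. Their relative dimensions are $\varrho_l(1+O(k^2/V))$, with
$$
\varrho_l=\binom kl f^l(1-f)^{k-l}.
$$
So they fill all but a fraction $O(k^2/V)$ of the sector. Every block has $J_A\ge V_A/2-k$, whence $\log d_A=O((k+1)\log V)$. By tool (b), we may keep only these blocks.

They are mutually orthogonal on both subsystems. Their CG vectors have hypergeometric Schmidt weights $b_{2J_A}(m)b_{2J_B}(m)/b_{2J}(0)$. The entropy of these weights is $\frac12\log(\pi eJ_AJ_B/J)+o(1)=S_{\rm CG}+o(1)$, as for Dicke states [21]. Therefore $\langle S_A\rangle$ equals $S_{\rm CG}$ plus (2.5), up to $o(1)$.

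By (3.36), the ratio $n^A_{J_A}/n^B_{J_B}$ tends to zero for $l<k/2$, and is asymptotic to $(f/(1-f))^{k/2}$ for $l=k/2$. For $l>k/2$, the inverse ratio is at most $C^k k/V$.

We may thus take $n_>=n^A_{J_A}$ and drop the last term of (2.5) whenever $l>k/2$. For bounded $k$ this is immediate. For $k\to\infty$ the error is $O(k)\sum_{l>k/2}\varrho_l\to0$.

Using $\min(l,k-l)=l-(2l-k)_+$, we obtain
$$
\langle S_A\rangle=S_{\rm CG}+\big[fk-w_f(k)\big]\log V+\Omega_f(k)+o(1),\qquad w_f(k)=\sum_{l>k/2}(2l-k)\varrho_l, \tag{3.37}
$$
$$
\Omega_f(k)=\sum_{l\le k/2}\varrho_l\log\frac{(k-l)!}{k!\,(1-f)^{k-l}}+\sum_{l>k/2}\varrho_l\log\frac{l!}{k!\,f^l}-\frac12\binom k{k/2}f^k.
$$
The last term is included only for even $k\ge2$.

In the same range, $V\beta(j)=k\log(eV/k)+o(1)$. Hence (3.37) reads
$$
\langle S_A\rangle=S_{\rm CHK}-w_f(k)\log V+c_f(k)+o(1), \tag{3.38}
$$
$$
c_f(k)=\Omega_f(k)-fk\log\frac ek-\frac{f+\log(1-f)}2,
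$$
with $k\log k=0$ at $k=0$.

As $k\to\infty$, the terms with $l\ge k/2$ are exponentially small. Stirling's formula, expanded around $\bar n=(1-f)k$, gives
$$
\sum_l\varrho_l\log(k-l)!=\bar n\log\frac{\bar n}e+\frac12\log2\pi\bar n+\frac f2+o(1).
$$
Therefore $c_f(k)\to0$.

Finally, $\varrho_{l+1}/\varrho_l\le f/(1-f)<1$ for $l\ge k/2$. So $w_f(k)$ is comparable to its first term, and
$$
w_f(k)\asymp k^{-1/2}\,[4f(1-f)]^{k/2}\qquad(k\ge1). \tag{3.39}
$$

## IV. Final results and their relation to previous work

> **Theorem 1 (all spins).** Consider $V$ spins $\frac12$ with $V$ even and $J_z=0$. Uniformly in $1\le J\le V/2$ and in $f$ in a compact subset of $(0,\frac12)$,
> $$
> \langle S_A\rangle=S_{\rm CHK}+\Phi(a)-w_f(k)\log V+c_f(k)+o(1), \tag{4.1}
> $$
> with $\Phi$, $w_f$ and $c_f$ defined in (3.15), (3.37) and (3.38).

*Proof.* Every sequence has a subsequence on which $f$ converges and one of three cases holds.

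If $s$ converges to a finite limit, expanding (2.4) gives
$$
S_{\rm CHK}+\Phi(a)=V_A\log2-\frac{fs^2}2+\frac32\big[f+\log(1-f)\big]+\mathcal I(a)+o(1). \tag{4.2}
$$
The terms in $\log s$ cancel exactly, so this includes $s\to0$. The right side is (3.11), and the two other corrections in (4.1) tend to zero.

Under (3.22), all three corrections tend to zero and (3.35) applies. If $k\le\log^2V$, then $\Phi(a)\to0$ and (3.38) applies. ∎

> **Corollary 2 (sharp range).** Fix $0<f<\frac12$, and let $1\le J_-\le V/4\le J_+\le V/2$ depend on $V$. Then $\langle S_A\rangle-S_{\rm CHK}\to0$ uniformly in $J_-\le J\le J_+$ if and only if
> $$
> \frac{J_-}{\sqrt V}\to\infty\quad\text{and}\quad\frac V2-J_+-k_*\to+\infty,\qquad k_*=\frac{2\log\log V-\log\log\log V}{|\log4f(1-f)|}.
> $$

*Proof.* The right side of (3.39) decreases in $k$ and is of order $1/\log V$ at $k=k_*+O(1)$. So the two conditions make all corrections in (4.1) vanish.

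If the second condition fails, then along a subsequence the interval contains a spin with $k=k_*+O(1)$. There $w_f(k)\log V\ge c$, while $\Phi$ and $c_f$ tend to zero.

For the first condition, the substitution $y=aR$ in (3.13) shows that $\Phi$ is real analytic on $(0,\infty)$. It diverges as $a\to0$, so its zeros are isolated. If $J_-/\sqrt V$ is bounded along a subsequence, the interval therefore contains spins whose $a$ tends to a point where $\Phi\ne0$. ∎

The next statement collects Sections III.A–D.

> **Theorem 3 (typical sectors).** Let $G\subset\mathrm{SU}(q)$ be closed and connected. Take sectors $v\otimes\mathbb C^d$ with Casimir eigenvalue $O(V)$ and limiting measure $\mu$, as in (3.1). Such a limit always exists along a subsequence. Let $f$ converge in $(0,\frac12]$.
>
> 1. If $V_B-V_A\to\infty$, then
> $$
> \langle S_A\rangle=V_A\log q-\frac{fs^2}2+\frac{\dim G}2\big[f+\log(1-f)\big]+I(Z;X)+o(1).
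> $$
> 2. If $V_A=V_B$, then $\langle S_A\rangle$ is given by (3.16) and (3.18). It obeys (3.19), and reduces to (3.20) when $\mu$ is a point mass.

**The Clebsch–Gordan term.** Ref. [7] noted that $S_{\rm CG}$ does not depend on $j$. Equation (3.31) explains this: the law of $m$ is independent of $J$ at every system size. Under (3.22), knowing $J_A$ gives asymptotically no information about $m$. At $J\asymp\sqrt V$, the CHK formula acquires the correction $\Phi(a)$, which is nonzero except at isolated values of $s$. At $J=1$ it is too small by $\frac12\log V+O(1)$. These regimes lie outside the range claimed in [7].

**Small spins.** If $J=o(\sqrt V)$, then $\mu=\delta_0$ for every vector of the multiplet. For fixed $0<f\le\frac12$, Theorem 3 gives
$$
\langle S_A\rangle=V_A\log2+\frac32\big[f+\log(1-f)\big]-\frac12\delta_{f,1/2}+o(1).
$$
This is the singlet formula of [5]. The finite-size data for $J=1,2$ in [5] suggested a $J$-dependent constant. For Haar-random states, that dependence must vanish as $V\to\infty$.

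**Abelian symmetry.** For $G=\mathrm U(1)$ the measure $\mu$ is a point mass and $I(Z;X)=0$. Theorem 3 then describes the known regime near half filling [2,4]. The mutual information, and the need to solve (3.16), arise because a vector in a non-Abelian multiplet can spread over a continuum of classical charges.

**The singlet is not the most entangled sector.** Let $J_z=0$. For $f<\frac12$, Eqs. (4.2) and (3.14) show that the sector at scale $s$ exceeds the singlet in the limit by
$$
\mathcal I(a)-\frac{fs^2}2=\frac{f^2s^2}{2(1-f)}+O(s^4).
$$
For equal halves, (3.21) shows that the excess is at least
$$
\mathcal I(s)-\frac{s^2}4-\Pi(s)+\frac12=\frac{s^3}{3\sqrt{2\pi}}+O(s^4).
$$
Both are positive for small $s>0$, although $\beta(j)$ is decreasing.

**Eigenstates of symmetric Hamiltonians.** Every $\mathrm{SU}(2)$-invariant Hamiltonian has an eigenbasis with definite total spin. Concavity bounds for $\mathrm U(1)$ bases appear in [2,22]. Resolving the total spin strengthens them by a constant.

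> **Corollary 4 (unavoidable deficit).** Fix $0<f\le\frac12$. Take any orthonormal basis of the $J_z=0$ space of $V$ spins $\frac12$ that consists of eigenvectors of $\vec J^{\,2}$. Its mean entanglement entropy $\overline{S_A}$ satisfies
> $$
> V_A\log2-\overline{S_A}\ \ge\ -\frac{f+\log(1-f)}2+\Delta_f-o(1),
> $$
> $$
> \Delta_f=-\log(1-f)-\int_0^\infty s\,e^{-s^2/2}\,\mathcal I\Big(s\sqrt{\tfrac f{1-f}}\Big)\,ds>0.
> $$
> For $f<\frac12$, some such bases attain the bound up to $o(1)$.

*Proof.* By tool (a), the mean deficit in sector $J$ is at least $V_A\log2-S(\bar\rho_A)\ge0$. Its limit is given by (3.12), uniformly for bounded $s$. Averaging with the weights (2.3) and using Fatou's lemma gives the bound.

The Gaussian maximizes entropy at fixed covariance, so $\mathcal I(a)\le\log(1+a^2/2)$. By Jensen's inequality,
$$
\Delta_f\ge-\int_0^\infty e^{-y}\log(1-f+fy)\,dy>0. \tag{4.3}
$$

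For $f<\frac12$, choose a Haar-random basis in each sector. We have $V_A\log2-\langle S_A\rangle\le C(1+s^2)$. This follows from Theorems 1 and 3 for $J\le V/4$, and is trivial for $J>V/4$. The weights have Gaussian tails in $s$, so the expected mean deficit converges to the stated value. Some realization is at least as good as the expectation. ∎

At $f=\frac12$, the bound (4.3) is approximately $0.0968$, while the $\mathrm U(1)$ term $-\frac12[f+\log(1-f)]$ is approximately $0.0966$. Resolving the total spin thus more than doubles that term.

## V. Discussion and outlook

For $J_z=0$ and $0<f<\frac12$, the average entanglement entropy is now known through constant order for every total spin. The CHK formula ends for a different reason on each side. At $J\asymp\sqrt V$, the fluctuations of the subsystem spin become comparable to its mean. Near maximal spin, rare blocks have a larger multiplicity in $A$ than in $B$. They occur with probability exponentially small in $k$ but cost entropy of order $\log V$, which places the threshold at $k\asymp\log\log V$.

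Several questions are not settled here. We have not treated equal halves with $J\gg\sqrt V$, and we give no rates for the $o(1)$ terms. For the equator at equal halves, the constant is determined by (3.16), but we have no closed form for it. The bases attaining Corollary 4 are eigenbases of $\mathrm{SU}(2)$-invariant Hamiltonians that need not be local. It would be interesting to find the optimal deficit once locality and energy conservation are imposed as well.
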